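\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\N}{\mathcal{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE\bf A Short Stability Proof For The High-Order Tuner\\ With A Time-Varying Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Cui and Annaswamy for an online estimator that has both momentum and a least-squares-type gain matrix. In suitable coordinates, each step of the estimator splits into scalar recursions that obey an exact energy identity. This identity shows in one line that a weighted Lyapunov function contracts, for every choice of hyperparameters allowed in the original theorem. The constants in the original error bound are incorrect as printed. We show this by example and prove the corrected bound, with a rate at least as fast as the original argument gives.
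\end{abstract}

\section{Introduction}

Adaptive controllers depend on estimators that stay bounded and learn quickly while their regressors vary. Time-varying gains and momentum are two standard ways of improving on gradient descent for this purpose.

The model for a time-varying gain is recursive least squares (RLS) with forgetting. Its analysis is brief: the parameter error contracts at each step in the norm defined by the inverse gain, and persistent excitation keeps the gain bounded \cite{johnstone}.

Momentum goes back to the heavy ball method \cite{polyak} and appears in adaptive control through high-order tuners \cite{morse}. For discrete-time tuners with a constant gain, boundedness is proved in \cite{gaudio} and exponential convergence in \cite{cui22}. Stochastic regressors are treated in \cite{jin}, for a scalar step size and small momentum.

Cui and Annaswamy \cite{source} combined the two mechanisms. Their main result, \cite[Theorem 4.3]{source}, asserts that the errors are bounded and decay exponentially. Its proof is the only one we know. Like \cite{gaudio,cui22}, it gives equal weight to two squared errors and expands the increment of their sum. It then uses the matrix inversion lemma, a completion of squares, the Cauchy--Schwarz inequality, upper and lower bounds on the gain, and a general Lyapunov theorem. One may ask whether momentum really requires so much more work than RLS.

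We show that it does not. Two consecutive gain matrices can be diagonalized together, and the error recursion becomes diagonal with them. In each coordinate, the product of two linear relations is an energy identity with no cross term. If the two errors are weighted unequally, this identity gives a contraction directly. No square is expanded, and no lower bound on the gain is needed.

The identity itself is classical: it is the power balance of the Kelly--Lochbaum scattering junction \cite{kelly,smith}. Energy arguments are also well established for first-order adaptive filters \cite{sayed}. The contribution here is to recognize the junction inside the tuner and to fit the Lyapunov function to it.

Sections \ref{sec:problem} and \ref{sec:algorithm} set up the model and put the algorithm in diagonal form. Section \ref{sec:stability} contains the proof and explains the corrections to the printed statement. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

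\section{Problem Statement}
\label{sec:problem}

The plants considered in \cite{source} enter the analysis only through the regression
\[
y_k=\phi_k^\top\theta^*,\qquad k\ge0,
\]
in which $y_k\in\mathbb R$ and $\phi_k\in\mathbb R^n$ are measured and $\theta^*$ is unknown. The loss at time $k$ and its gradient are
\[
L_k(\theta)=\tfrac12(\phi_k^\top\theta-y_k)^2,\qquad
\nabla L_k(\theta)=\phi_k\phi_k^\top(\theta-\theta^*).
\]
We want the estimates to approach $\theta^*$ at a geometric rate. We write $\ell_\infty$ for the bounded sequences and $\|\cdot\|$ for the Euclidean norm and its operator norm. Inequalities between symmetric matrices refer to the semidefinite order.

\begin{definition}
The regressor is \emph{persistently exciting} (PE) if there are an integer $T\ge1$ and constants $\epsilon_1,\epsilon_2>0$ such that
\[
\epsilon_1I\le\sum_{i=k}^{k+T-1}\phi_i\phi_i^\top\le\epsilon_2I
\qquad\text{for all }k\ge0.
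\]
In that case $\Phi=\sup_i\|\phi_i\|^2$ is finite.
\end{definition}

\section{The Algorithm}
\label{sec:algorithm}

The tuner of \cite{source} starts from arbitrary $\theta_0,\vartheta_0$ and a positive definite matrix $F_{-1}$. Its hyperparameters are $\beta>0$, $\lambda\ge1$ and $\eta\ge\kappa>0$. With $\N_k=1+\eta\phi_k^\top F_{k-1}\phi_k$, it reads
\begin{gather*}
\theta_{k+1}=\theta_k-\beta(\theta_k-\vartheta_k),\qquad
\vartheta_{k+1}=\vartheta_k-F_k\frac{\nabla L_k(\theta_{k+1})}{\N_k},\\
F_k=\lambda\left(F_{k-1}-\kappa\frac{F_{k-1}\phi_k\phi_k^\top F_{k-1}}{\N_k}\right).
\end{gather*}
Put $x_k=\vartheta_k-\theta^*$, $z_k=\theta_k-\vartheta_k$, $b=1-\beta$ and $G_k=F_k\phi_k\phi_k^\top/\N_k$. Since $\theta_{k+1}-\theta^*=x_k+bz_k$,
\begin{equation}
\label{eq:error}
x_{k+1}=x_k-G_k(x_k+bz_k),\qquad z_{k+1}=bz_k+G_k(x_k+bz_k).
\end{equation}

Fix $k$, suppose that $F_{k-1}$ is positive definite, and let $s_k=\phi_k^\top F_{k-1}\phi_k$. Take $S=F_{k-1}^{1/2}U$, with $U$ orthogonal and chosen so that $S^\top\phi_k$ lies on the first coordinate axis. Then
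\[
D:=\frac{S^\top\phi_k\phi_k^\top S}{\N_k}
=\operatorname{diag}\left(\frac{s_k}{1+\eta s_k},0,\dots,0\right),
\]
and substitution gives
\begin{equation}
\label{eq:diagonal}
F_{k-1}=SS^\top,\qquad F_k=\lambda S(I-\kappa D)S^\top,\qquad
S^{-1}G_kS=\lambda(I-\kappa D)D.
\end{equation}
Every diagonal entry $t$ of $D$ lies in $[0,1/\eta)$. By induction, $0<F_k\le\lambda F_{k-1}$ for all $k\ge0$.

For such an entry $t$, write
\[
m=1-\kappa t,\qquad g=\lambda tm,
\]
and let $p,q,p_+,q_+$ be the corresponding coordinates of $S^{-1}x_k$, $S^{-1}z_k$, $S^{-1}x_{k+1}$, $S^{-1}z_{k+1}$. The same $S$ is used at both times. In this coordinate, \eqref{eq:error} becomes
\begin{equation}
\label{eq:scalar}
p_+=p-g(p+bq),\qquad q_+=bq+g(p+bq).
\end{equation}

\section{Stability Analysis}
\label{sec:stability}

The conditions on the hyperparameters in \cite[Theorem 4.3]{source} are
\begin{equation}
\label{eq:H}
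\begin{gathered}
\lambda\ge1,\qquad 0<\kappa<2\lambda,\qquad 0<\beta<2,\\
\eta\ge\max\left\{
\frac{\lambda(\kappa+2\lambda)+\lambda\sqrt{5\kappa^2-4\lambda\kappa+4\lambda^2}}{2\lambda-\kappa},\
\frac{4\lambda b^2}{\lambda-b^2}\right\}.
\end{gathered}
\tag{H}
\end{equation}
That theorem compares the two quantities
\[
E_k=\|x_k\|^2+\|z_k\|^2,\qquad
V_k=x_k^\top F_{k-1}^{-1}x_k+z_k^\top F_{k-1}^{-1}z_k.
\]
To express the rate, let
\[
h=\frac\lambda\eta,\qquad w=1-\frac\kappa\eta,\qquad R=\frac{1+hw}{1-hw},\qquad
\rho=\frac1\lambda\max\left\{1,\frac{b^2R}{w}\right\}.
\]
For comparison with \cite{source}, also let $K=1/w+2h+4h^2$ and $\nu=1-\max\{1,b^2K\}/\lambda$, that is,
\begin{equation}
\label{eq:nu}
\nu=\min\left\{1-\frac1\lambda,\
1-b^2\left[\frac1\lambda+\frac{\kappa}{\lambda(\eta-\kappa)}+\frac2\eta+\frac{4\lambda}{\eta^2}\right]\right\}.
\end{equation}

The original theorem presupposes a bound $F_k\le F_{\max}I$, since its exponent is defined in terms of $F_{\max}$. For $\lambda=1$ one can take $F_{\max}=\|F_{-1}\|$. Our first lemma supplies a bound for $\lambda>1$ by the usual RLS argument \cite{johnstone}. It plays no part in the contraction estimate.

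\begin{lemma}
\label{lem:gain}
Let the regressor be PE, let $f\ge\|F_{-1}\|$, and put
\[
\psi(f)=\frac{\kappa\epsilon_1f}{1+(\eta-\kappa)\Phi f},\qquad
\omega=\max\bigl\{1,\lambda(1+\psi(f))^{-1/T}\bigr\}.
\]
Then $\|F_{k-1}\|\le\lambda^{T-1}f\omega^k$ for all $k\ge0$. In particular, the gain is bounded if
\begin{equation}
\label{eq:gaincond}
\kappa\epsilon_1>(\lambda^T-1)(\eta-\kappa)\Phi.
\end{equation}
\end{lemma}

\begin{proof}
Inverting the diagonal matrix in \eqref{eq:diagonal} gives
\begin{equation}
\label{eq:inverse}
\lambda F_k^{-1}=F_{k-1}^{-1}+\frac{\kappa\phi_k\phi_k^\top}{1+(\eta-\kappa)s_k}.
\end{equation}
If $F_{k-1}\le aI$ with $a\ge f$, then $s_{k+j}\le\lambda^ja\Phi$, so
\[
\lambda^TF_{k+T-1}^{-1}
=F_{k-1}^{-1}+\sum_{j=0}^{T-1}\frac{\lambda^j\kappa\,\phi_{k+j}\phi_{k+j}^\top}{1+(\eta-\kappa)s_{k+j}}
\ge\frac{1+\psi(a)}{a}I.
\]
As $\psi$ is increasing, $F_{k+T-1}\le\omega^TaI$. Induction gives $F_{jT-1}\le f\omega^{jT}I$, and $F_k\le\lambda F_{k-1}$ covers the times in between. Under \eqref{eq:gaincond}, a large enough $f$ has $\psi(f)\ge\lambda^T-1$, and then $\omega=1$.
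\end{proof}

\begin{remark}
Lemma 4.1 of \cite{source} assumes the stronger inequality obtained by multiplying the left side of \eqref{eq:gaincond} by $(\lambda-1)/\lambda$. Because $\epsilon_1\le T\Phi$ and $\lambda^T-1\ge T(\lambda-1)$, that inequality forces $\eta<2\kappa$. It is thus incompatible with \eqref{eq:H}, which forces $\eta\ge4\kappa$ by the next lemma. Condition \eqref{eq:gaincond} holds for any PE regressor once $\lambda$ is close enough to $1$.
\end{remark}

The second lemma translates \eqref{eq:H} into the scalar inequalities that we use.

\begin{lemma}
\label{lem:scalar}
Assume \eqref{eq:H}.
\begin{itemize}
\item[(a)] For $0\le t\le1/\eta$ we have $m\ge w\ge\frac34$ and $0\le g\le hw<\frac12$. The ratio $r=(1+g)/(1-g)$ satisfies $1/m\le r\le R$.
\item[(b)] We have $\rho\le1-\nu\le1$, and $\rho<1$ whenever $\lambda>1$.
\end{itemize}
\end{lemma}

\begin{proof}
The first threshold in \eqref{eq:H} is the larger root of $2\lambda(\xi-\kappa)(\xi-2\lambda)-\kappa\xi^2$. This quadratic in $\xi$ has a positive leading coefficient and is negative at $2\lambda$. Hence $\eta>2\lambda>\kappa$, so $0<1-2h<w<1$, and
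\begin{equation}
\label{eq:factored}
\kappa\le2\lambda w(1-2h),\qquad\text{equivalently}\qquad 1-w\le2hw(1-2h).
\end{equation}

(a) Clearly $m\ge w$, and \eqref{eq:factored} gives $\kappa/\eta=1-w\le\frac14$. Thus $g=\lambda t(1-\kappa t)$ increases on $[0,1/\eta]$, so $g\le hw$ and $r\le R$. Also $\kappa\le2\lambda w^2\le2\lambda m^2$ by \eqref{eq:factored}, whence $1/m=1+\kappa t/m\le1+2g\le r$.

(b) Since $1/(1-hw)<1/(1-h)\le1+2h$, and by \eqref{eq:factored},
\[
\frac Rw=\frac1w+\frac{2h}{1-hw}<K\le1+4h.
\]
The second threshold in \eqref{eq:H} says exactly that $b^2(1+4h)\le\lambda$. Therefore $b^2R/w\le b^2K\le\lambda$ and $b^2R/w<\lambda$.
\end{proof}

We can now prove the main result, which is \cite[Theorem 4.3]{source} with its constants corrected.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:H}. For every regressor sequence and every $k\ge0$,
\begin{equation}
\label{eq:main}
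E_k\le w^{-1}\|F_{k-1}\|\,\rho^kV_0.
\end{equation}
Consequently, if $F_k\le F_{\max}I$ for all $k\ge-1$, then
\begin{itemize}
\item[(i)] $\vartheta_k-\theta^*\in\ell_\infty$ and $\theta_k-\vartheta_k\in\ell_\infty$;
\item[(ii)] $\|\vartheta_k-\theta^*\|^2+\|\theta_k-\vartheta_k\|^2\le\frac43F_{\max}\,\rho^kV_0$, where $\rho\le e^{-\nu}\le1$, and $\rho<1$ if $\lambda>1$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:scalar}, each coordinate satisfies
\[
q_+-p=bq-p_+,\qquad q_++p=(1+g)(p+bq)=r(bq+p_+).
\]
Multiplying these two relations gives the energy identity
\begin{equation}
\label{eq:energy}
rp_+^2+q_+^2=p^2+rb^2q^2.
\end{equation}
With Lemma \ref{lem:scalar}(a), it follows that
\begin{equation}
\label{eq:contract}
\frac{p_+^2+wq_+^2}{m}\le rp_+^2+q_+^2=p^2+rb^2q^2\le\lambda\rho\,(p^2+wq^2).
\end{equation}
Let
\[
W_k=x_k^\top F_{k-1}^{-1}x_k+w\,z_k^\top F_{k-1}^{-1}z_k.
\]
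By \eqref{eq:diagonal}, summing \eqref{eq:contract} over the coordinates gives $\lambda W_{k+1}$ on the left and $\lambda\rho W_k$ on the right. Hence $W_{k+1}\le\rho W_k$, and
\[
\frac{wE_k}{\|F_{k-1}\|}\le W_k\le\rho^kW_0\le\rho^kV_0.
\]
This is \eqref{eq:main}. Statements (i) and (ii) follow from $w\ge\frac34$ and Lemma \ref{lem:scalar}(b).
\end{proof}

\begin{remark}[The printed constants]
\label{rem:printed}
In \cite{source}, statement (ii) reads $E_k\le e^{-\mu k}V_0$. There $\mu=\nu_0/F_{\max}$, and $\nu_0$ is \eqref{eq:nu} without the term $2/\eta$. Two corrections are necessary.

First, $F_{\max}$ belongs in front of the exponential. For $F_{-1}=100I$ and $k=0$, the printed bound would say $E_0\le E_0/100$. Moreover, replacing $(\phi_k,y_k,F_k)$ by $(c\phi_k,cy_k,F_k/c^2)$ leaves the estimates unchanged but multiplies $\mu$ by $c^2$.

Second, the term $2/\eta$ occurs in the estimates of \cite{source} but is missing from the constant $c_2$ defined there. Section \ref{sec:rate} shows that it cannot be omitted. Once it is restored, the last step of the original proof yields
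\[
E_k\le F_{\max}\left(1-\nu F_{\min}/F_{\max}\right)^kV_0,
\]
where $F_k\ge F_{\min}I$. The rate $\rho\le1-\nu$ is at least as fast.
\end{remark}

\begin{remark}[The factor $4/3$]
At the rate $e^{-\nu}$ this factor can be removed, by reading the estimate of \cite{source} in the coordinates \eqref{eq:scalar}. From $(p+bq)^2\le2p^2+2b^2q^2$ we get
\[
p_+^2+q_+^2\le(1-2g+4g^2)p^2+(1+2g+4g^2)b^2q^2\le m(p^2+Kb^2q^2).
\]
The last step uses $2g(1-2g)\ge2\lambda tw(1-2h)\ge\kappa t$ for the first coefficient, and $m\ge w$ and $g\le g/m\le h$ for the second. Dividing by $\lambda m$ and summing gives $V_{k+1}\le(1-\nu)V_k$. Thus $E_k\le F_{\max}e^{-\nu k}V_0$ as well.
\end{remark}

\begin{remark}[Uniformity]
If $\lambda>1$ and $\Phi<\infty$, then \eqref{eq:inverse} gives $\|F_k^{-1}\|\le M:=\max\{\|F_{-1}^{-1}\|,\kappa\Phi/(\lambda-1)\}$ by induction. Starting (ii) at any time $j\le k$ gives $E_k\le\frac43F_{\max}M\rho^{k-j}E_j$. The exponential stability is therefore global and uniform in the initial time.
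\end{remark}

\begin{remark}[Two extensions]
\label{rem:extensions}
The proof of \eqref{eq:main} uses only $m\ge w>0$, $g<1$ and $1/m\le r\le R$. Since $(1-g)(mr-1)=t[\lambda m(1+m)-\kappa]$, these inequalities already hold under the weaker conditions
\begin{equation}
\label{eq:weaker}
\eta\ge2\kappa,\qquad hw<1,\qquad\kappa\le\lambda w(1+w).
\end{equation}
If in addition $\lambda>1$ and $b^2R\le w$, then $\rho=1/\lambda$, while $\omega<\lambda$ in Lemma \ref{lem:gain}. In that case $E_k=O((\omega/\lambda)^k)$ decays exponentially for every PE regressor, even when the gain is unbounded.
\end{remark}

\section{Numerical Examples}
\label{sec:examples}

The following examples can be checked by hand. In the first two, $n=1$.

\subsection{The Printed Exponent Is Too Large}
\label{sec:rate}

Take $\lambda=25/24$, $\kappa=1.8$, $\eta=40$ and $\beta=0.03$. The thresholds in \eqref{eq:H} are about $27.6$ and $38.9$, so \eqref{eq:H} holds. With $\phi_k\equiv1/\sqrt5$ and $F_{-1}=1$ we have $F_k\equiv1=F_{\max}$. The printed exponent is $\mu=\min\{0.04,0.051\ldots\}=0.04$.

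The recursion \eqref{eq:error} now has the constant matrix
\[
A=\begin{pmatrix}1-g&-gb\\ g&(1+g)b\end{pmatrix},\qquad\det A=b=0.97.
\]
Hence $\|A^k\|^2\ge0.97^k$, whereas $e^{-\mu}<0.961$. No constant $C$ makes $E_k\le Ce^{-\mu k}V_0$ valid for all $k$ and all initial errors.

\subsection{The Gain Bound Cannot Simply Be Dropped}

Take $\lambda=2$, $\kappa=1$, $\eta=8$ and $\beta=1.9$. Both thresholds in \eqref{eq:H} are below $6$. Let $\phi_k\equiv1$, which is PE, and let $F_{-1}=1$. Then $F_k\ge\frac74F_{k-1}$, so $t\ge\frac19$ and $G_k\ge\frac7{36}$ at every step. Eliminating $\vartheta_k$ shows that $v_k=(-1)^k(\theta_k-\theta^*)$ satisfies
\[
v_{k+2}=(1.9\,G_k-0.1)v_{k+1}+0.9\,v_k,\qquad 1.9\,G_k-0.1>0.2.
\]
Starting from $\theta_0=\theta^*+1$ and $\vartheta_0=\theta^*$ gives $v_0=1$ and $v_1=0.9$. Then $v_{k+2}\ge1.1\min\{v_k,v_{k+1}\}$, so $v_k\to\infty$. Thus \eqref{eq:H} and PE alone do not imply even statement (i).

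\subsection{The Hyperparameters Of The Original Simulations}

The first simulation in \cite{source} uses $(\lambda,\kappa,\eta,\beta)=(1.01,0.7,3.6,0.6)$. These values satisfy \eqref{eq:H}, and $b^2R/w\approx0.31$.

The second uses $(1/0.99,1.06,3,0.5)$. These values violate \eqref{eq:H}, whose first threshold is about $5.69$. They do satisfy \eqref{eq:weaker}, since $hw\approx0.22$ and $\lambda w(1+w)\approx1.076$. Here $b^2R/w\approx0.60$.

By Remark \ref{rem:extensions}, both choices have $\rho=1/\lambda$ and give exponential convergence for every PE regressor.

\section{Conclusion}
\label{sec:conclusion}

The stability of the tuner of Cui and Annaswamy follows from the scalar identity \eqref{eq:energy}. With the two errors weighted by $1$ and $1-\kappa/\eta$, the analysis has the same two steps as for RLS: a contraction at each time, and an upper bound on the gain. The argument covers all of the original hyperparameters and some others, and its rate $\rho$ does not depend on the regressors. We have not determined the exact stability region or the best possible rate.

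\begin{thebibliography}{10}

\bibitem{johnstone}
R.~M. Johnstone, C.~R. Johnson Jr., R.~R. Bitmead, and B.~D.~O. Anderson, ``Exponential convergence of recursive least squares with exponential forgetting factor,'' \emph{Systems \& Control Letters}, vol.~2, no.~2, pp.~77--82, 1982.

\bibitem{polyak}
B.~T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Computational Mathematics and Mathematical Physics}, vol.~4, no.~5, pp.~1--17, 1964.

\bibitem{morse}
A.~S. Morse, ``High-order parameter tuners for the adaptive control of linear and nonlinear systems,'' in \emph{Systems, Models and Feedback: Theory and Applications}. Birkh\"auser, 1992, pp.~339--364.

\bibitem{gaudio}
J.~E. Gaudio, A.~M. Annaswamy, J.~M. Moreu, M.~A. Bolender, and T.~E. Gibson, ``Accelerated learning with robustness to adversarial regressors,'' arXiv:2005.01529, 2020.

\bibitem{cui22}
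Y.~Cui and A.~M. Annaswamy, ``Accelerated performance and accelerated learning with discrete-time high-order tuners,'' arXiv:2203.16438, 2022.

\bibitem{jin}
Y.~Jin, X.~Zheng, and L.~Guo, ``Momentum LMS theory beyond stationarity: Stability, tracking, and regret,'' arXiv:2602.11995, 2026.

\bibitem{source}
Y.~Cui and A.~M. Annaswamy, ``Discrete-time high order tuner with a time-varying learning rate,'' arXiv:2303.10250, 2023.

\bibitem{kelly}
J.~L. Kelly and C.~C. Lochbaum, ``Speech synthesis,'' in \emph{Proceedings of the Fourth International Congress on Acoustics}, Copenhagen, 1962.

\bibitem{smith}
J.~O. Smith III, \emph{Physical Audio Signal Processing}. W3K Publishing, 2010, Appendix~C.

\bibitem{sayed}
A.~H. Sayed and M.~Rupp, ``Error-energy bounds for adaptive gradient algorithms,'' \emph{IEEE Transactions on Signal Processing}, vol.~44, no.~8, pp.~1982--1989, 1996.

\end{thebibliography}
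\end{document}
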